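# Sharp No-Free-Lunch Theorems for Tensor-Network Machine Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Ye, Deng and Yu gave lower bounds on the average risk of learning a random $n$-qudit unitary from matrix product states and projected entangled-pair states. Their bounds cover special sample sizes and are derived for one special training subspace. We determine the average risk itself, for $t$ independently drawn training states and every $t<d^n$. For random tensor networks of any geometry and bond dimension, the least risk over all learners that output a unitary is $1-(t/d^n)^2$, up to a relative error that is exponentially small in $n$, uniformly in $t$. For properly trained models with matrix product state inputs we prove a second-order estimate that stays valid up to the last training sample. For large $n$ it strictly improves the earlier one-dimensional bound at every sample size where that bound is stated. The main ingredient is a delocalization theorem for the states orthogonal to a random training set.

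---

Tensor networks (TNs) describe vectors of exponential dimension with few parameters, which makes them a natural way to encode data. Supervised models have been built on matrix product states (MPSs) [1] and on projected entangled-pair states (PEPSs) [2]. Their typical behavior is usually studied by drawing the local tensors at random and mapping second moments to a classical spin model [3,4]. Here we ask how many examples such a model needs when nothing is known about its target.

No-free-lunch (NFL) theorems answer this question by averaging over targets [5]. For a unitary in dimension $N$, learned from $t$ states and tested on Haar-random states, the average risk is at least $1-(N+t^2+1)/(N^2+N)$ [6,7]. Less is known for structured inputs. For locally scrambled ensembles, $\Omega(N)$ samples are necessary [8], and the risk of a fixed hypothesis is at least half of its Haar risk [9]. Favre, Angrisani and Holmes recently found the optimal constants in such comparisons for qubits [10]. For MPSs of fixed bond dimension the constant stays below one, so this route cannot determine the learning curve.

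The closest work is that of Wu, Ye, Deng and Yu [11], who formulated NFL theorems for MPS and PEPS inputs with $t=d^n-d^{n-k}$. Their calculation sets the norm of the test state to one. It also assumes that the subspace orthogonal to the training inputs is obtained by fixing $k$ qudits in a product state, which independent samples almost surely do not satisfy. A true average over training sets meets two difficulties. The span of the inputs is a nonpolynomial function of the tensors, so the spin mapping does not apply to it. Moreover, the risk is exponentially small when $t$ is close to $d^n$, so a small additive error is not enough.

In this paper we deal with both difficulties by following the unlearned subspace as samples are added one at a time. We first treat MPSs, and then PEPSs and all other geometries.

*Tensor network machine learning.*— Let $n,d\ge2$ and $N=d^n$. As in Ref. [11], a random unitary embedded MPS is

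$$|\tilde x\rangle=\sum_{i_1,\dots,i_n}\operatorname{tr}\big[A^{(1)}_{i_1}\cdots A^{(n)}_{i_n}\big]\,|i_1\cdots i_n\rangle ,$$

where $A^{(k)}_i=(I_D\otimes\langle i|)U^{(k)}(I_D\otimes|0\rangle)$ and the $U^{(k)}$ are independent Haar-random unitaries of size $Dd$. A random PEPS on an $L\times L$ torus is defined likewise, with two incoming and two outgoing bonds per site. The input is the normalized state $x=\tilde x/\|\tilde x\|$.

The target $M$ is Haar-random in $U(N)$. The training set is $\mathcal S=\{(\psi_j,M\psi_j)\}_{j=1}^t$, where the $\psi_j$ are independent copies of $x$, independent of $M$. A *learner* is any measurable, possibly randomized, map from these exact vectors to a unitary $P_{\mathcal S}$. It is *properly trained* if $P_{\mathcal S}\psi_j=M\psi_j$ for all $j$, up to one overall phase. The risk is the mean squared trace distance between the true and predicted outputs [11], that is,

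$$R_M(P_{\mathcal S})=1-\mathbb E_x\big|\langle x|M^\dagger P_{\mathcal S}|x\rangle\big|^2. \tag{1}$$

Throughout, $0\le t<N$, and we write

$$\tau=\frac tN,\qquad R_0(t)=1-\tau^2-\frac{1-\tau}{N}. \tag{2}$$

*The 1D case.*— Put $A=\frac{D+1}{Dd+1}$ and $B=\frac{D-1}{Dd-1}$. For $t_k=d^n-d^{n-k}$ with $1\le k\le n-1$, Theorem 1 of Ref. [11] states the lower bound

$$\mathcal L_k=1-\Big(1-\frac2{d^k}\Big)\big(1+(dAB)^n\big)-\Big(\frac1{d^n}+\frac1{d^k}\Big)(A^k+B^k)\big(1+(dAB)^{n-k}\big).$$

We replace it by a two-sided estimate.

**Theorem 1.** *Fix $d,D\ge2$. There is a constant $C=C(d,D)$ such that, for MPS inputs, every $n\ge2$, every $t<d^n$ and every properly trained learner,*

$$R_0(t)-\min\big\{16A^n,\;n^C(1-\tau)^2\big\}\;\le\;\mathbb E_{M,\mathcal S}[R_M(P_{\mathcal S})]\;\le\;R_0(t). \tag{3}$$

*Proof outline.* The full proof is in Secs. SI and SII of the Supplemental Materials. Let $Q$ project onto the orthogonal complement of the training inputs. Up to a factor between one and two, the gap to $R_0$ is the variance of $\langle x|Q|x\rangle$. Exchanging the test state with the newest training state shows that each sample adds at most $8A^n/N$ to this variance on average.

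For the second error term, we show that all vectors in the range of $Q$ lose their preference for MPSs as training proceeds. A fourth-moment bound for these vectors at earlier times forces them to be highly entangled later. High entanglement then gives a better fourth-moment bound. Repeating this step lowers the normalized fourth moment from exponential to polynomial in $n$. ∎

**Corollary 1.** *Fix $d,D\ge2$. For all sufficiently large $n$, the lower bound in Eq. (3) at $t=t_k$ exceeds $\mathcal L_k$ for every $1\le k\le n-1$. Its distance from $R_0(t_k)$ is smaller than that of $\mathcal L_k$ by a factor $e^{-\Omega(n)}$, uniformly in $k$.*

*Proof.* Since $A>1/d$ and $B\ge0$, we have

$$\mathcal L_k\le 2d^{-k}-(d^{-n}+d^{-k})A^k\le R_0(t_k)-d^{-2k}\big[(dA)^k-1\big].$$

Divide the error in Eq. (3) by the last term. For $k\le n/3$, Eq. (S8) bounds the ratio by $16N^{2/3-0.73}/(dA-1)$. For $k>n/3$ it is at most $n^C/((dA)^{n/3}-1)$. ∎

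*The 2D case.*— A random unit vector is *locally scrambled* if its law is invariant under every product $V_1\otimes\cdots\otimes V_n$ of single-site unitaries. Random MPSs and PEPSs have this property, because a unitary on a physical leg can be absorbed into the Haar-random tensor. So do normalized networks of independent Haar or Gaussian tensors on any graph. The next theorem uses nothing else.

**Theorem 2.** *Let the inputs be random PEPSs with $n=L^2$ sites and any bond dimension, or more generally any locally scrambled states of $n$ qudits. Let $t<d^n$.*

*(a) Every properly trained learner satisfies*

$$R_0(t)-2\tau\Big(\frac1d+\frac1{d+1}\Big)^n\le\mathbb E_{M,\mathcal S}[R_M(P_{\mathcal S})]\le R_0(t). \tag{4}$$

*(b) Every learner, properly trained or not, satisfies*

$$\mathbb E_{M,\mathcal S}[R_M(P_{\mathcal S})]\ge\big(1-5d^{-n/80}\big)(1-\tau^2). \tag{5}$$

*Proof outline.* The full proof is in Secs. SI and SIII. Part (a) follows from the exchange argument above and a fourth-moment bound that holds for every geometry. For part (b), we expand the hypothesis in generalized Pauli operators. Those with large support contribute little to the fidelity. The others remain almost orthogonal after projection onto the random training subspace, so a learner gains almost nothing by mixing them in. ∎

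Since $R_0\le1-\tau^2$, the optimal average risk is $(1-\tau^2)(1-O(d^{-n/80}))$ with an absolute implied constant. For a fixed target risk $r\in(0,1)$, therefore, $(\sqrt{1-r}+o(1))\,d^n$ samples are necessary and sufficient.

By comparison, the PEPS bound of Ref. [11] has an additive loss of order $0.7^L$. It becomes negative once $k$ exceeds a constant multiple of $L$, whereas Eq. (5) is asymptotically tight for all $k\le L^2$. The expression printed there also needs a correction. For $d=2$, $D=4$ and $k=1$ it tends to $0.776$, while Lemma S2 shows that a properly trained learner has average risk below $3/4$ for any linearly independent training inputs of that size.

*Numerical results.*— The table evaluates the closed formulas for $d=D=2$ as $n\to\infty$. No simulation is involved. The third row combines the Haar NFL theorem with the comparison in Ref. [10], whose constant here is $8/9$ (see the remark in Sec. SII A).

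| | $\tau=1/2$ | $\tau=3/4$ | $\tau=7/8$ |
|---|---|---|---|
| MPS lower bound [11] | 0.533 | 0.382 | 0.218 |
| PEPS lower bound [11] | 0.298 | 0.007 | 0.113 |
| MPS lower bound from [6,10] | 0.667 | 0.389 | 0.208 |
| Exact limit for MPS and PEPS (Theorems 1 and 2) | 0.750 | 0.438 | 0.234 |

For a $10\times10$ PEPS of qubits, Eq. (4) already fixes the risk of a properly trained model to within $3\times10^{-8}$ for every $t$ and $D$. The exponent in Eq. (5) and the constant $C$ are not optimized, and those two estimates become informative only for much larger systems.

*Discussion.*— After averaging over training sets, the limiting learning curve depends on neither the bond dimension nor the geometry. The dependence on $D$ in the MPS bound of Ref. [11] comes from the subspace chosen there. Such subspaces do lower the risk by a constant (Sec. SII A), so the average over $\mathcal S$ cannot be dropped from our theorems.

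In summary, we have found the asymptotically exact NFL curve for TN models at all sample sizes, with a second-order estimate for MPSs. We leave open whether the factor $n^C$ can be replaced by a constant, whether the second-order estimate extends to periodic PEPSs, and what the curve is for nonunitary hypotheses.

---

# Supplemental Materials

## SI. Average risk for locally scrambled inputs

In this section $x$ is any locally scrambled unit vector. For unitary embedded networks $x$ is well defined almost surely, since $\|\tilde x\|^2$ is a nonzero real-analytic function on a connected product of unitary groups.

### A. Second moments

We use the inner product $(H,H')=\operatorname{tr}(H^\dagger H')/N$ and its norm $\|\cdot\|_2$. The Weyl (generalized Pauli) operators $W$ form an orthonormal basis of unitaries. Let $|W|$ be the size of the support of $W$. For a unit vector $u$ with reduced state $\rho_\sigma$ on a set of sites $\sigma$, put

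$$g_u(\sigma)=d^{|\sigma|}\operatorname{tr}\rho_\sigma^2=\sum_{\operatorname{supp}W\subseteq\sigma}|\langle u|W|u\rangle|^2. \tag{S1}$$

This quantity is increasing in $\sigma$ and at most $d^{|\sigma|}$. Define

$$\Phi(H)=\mathbb E|\langle x|H|x\rangle|^2,\qquad v(H)=\Phi(H)-|(I,H)|^2,$$

$$\Gamma(u)=N^2\,\mathbb E|\langle u|x\rangle|^4,\qquad \eta=\frac1N\max_{\|u\|=1}\Gamma(u).$$

The diagonal form in part (b) below is standard; see Refs. [9,10] for qubits.

**Lemma S1.** *Let $\beta=d/(d^2-1)$.*

*(a) $\mathbb E|x\rangle\langle x|=I/N$, and $\langle u|x\rangle\ne0$ almost surely for each fixed $u\neq0$.*

*(b) $\Phi(H)=\sum_W w(W)|(W,H)|^2$, where $w(I)=1$ and $0\le w(W)\le\min\{1/3,\beta^{|W|}\}$ for $W\ne I$.*

*(c) $1/N\le\eta\le(\frac1d+\frac1{d+1})^n\le N^{-1/4}$.*

*Proof.* (a) Averaging any state over product unitaries gives $I/N$. Hence, for fixed $x$, the real-analytic function $\langle u|V_1\otimes\cdots\otimes V_n|x\rangle$ is not identically zero, and its zero set has Haar measure zero.

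(b) The Weyl operators with a given support span an irreducible representation of $U(d)^n$ under conjugation. Different supports give inequivalent representations. By Schur's lemma the invariant form $\Phi$ is diagonal, with $w(W)$ depending only on the support. A support of size $a\ge1$ carries $(d^2-1)^a$ operators, so Eq. (S1) gives $w(W)\le(d^a-1)/(d^2-1)^a$. This is at most $\beta^a$. It is also at most $1/(d+1)$, because $d^a-1\le(d-1)(d+1)^{a-1}$.

(c) The lower bound is Jensen's inequality. Let $\sigma$ contain each site independently with probability $\beta$. By (b),

$$\Gamma(u)\le\sum_W\beta^{|W|}|\langle u|W|u\rangle|^2=\mathbb E_\sigma g_u(\sigma)\le\big(1+\beta(d-1)\big)^n.$$

Divide by $N$. The last inequality in (c) follows from $5/6<2^{-1/4}$ and from $2/d<d^{-1/4}$ for $d\ge3$. ∎

Thus $v(H)$ is the variance of $\langle x|H|x\rangle$, its square root is a seminorm, and $v(H)\le\|H\|_2^2/3$. For a projector $Q$ of rank $m$, let $\gamma(Q)$ be the maximum of $\Gamma$ over unit vectors in its range. Writing $Q$ as a sum of rank-one projectors and using Minkowski's inequality gives

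$$v(Q)\le\Phi(Q)\le(m/N)^2\gamma(Q),\qquad\gamma(Q)\le N\eta\le N. \tag{S2}$$

### B. The risk function

By Lemma S1(a), the training inputs are almost surely linearly independent. Let $\Pi$ project onto their span, and put $Q=I-\Pi$ and $m=N-t$. Choose, as a function of $\mathcal S$, a unitary $M_0$ that agrees with the data, and set $V=M_0^\dagger P_{\mathcal S}$. We average over the unlearned block of the target as in Refs. [6,7].

**Lemma S2.** *Conditionally on $\mathcal S$ and on the learner's randomness,*

$$1-\mathbb E_MR_M(P_{\mathcal S})=\Phi(\Pi V)+\frac1m\,\mathbb E_x\big[\langle x|Q|x\rangle\langle x|V^\dagger QV|x\rangle\big]. \tag{S3}$$

*The last term is at most $(1-\tau)\eta$. For a properly trained learner,*

$$\mathbb E_MR_M(P_{\mathcal S})=R_0(t)-\Big(1+\frac1m\Big)v(Q). \tag{S4}$$

*Proof.* Conditionally, $M=M_0(\Pi+Y)$ with $Y$ a Haar-random unitary on the range of $Q$. So

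$$\langle x|M^\dagger P_{\mathcal S}|x\rangle=\langle x|\Pi V|x\rangle+\langle x|Y^\dagger V|x\rangle.$$

The second summand has mean zero and mean square modulus $\|Qx\|^2\|QVx\|^2/m$. This proves Eq. (S3). By the Cauchy–Schwarz inequality and Eq. (S2), its last term is at most $m\eta/N$.

Under proper training, $V$ commutes with $\Pi$ and $\Pi V$ equals $\Pi$ up to a phase. The right side of Eq. (S3) is then $\Phi(\Pi)+\Phi(Q)/m$. Substitute $\Phi(\Pi)=\tau^2+v(Q)$ and $\Phi(Q)=(1-\tau)^2+v(Q)$. ∎

### C. Adding one training sample

Reveal $\psi_1,\psi_2,\dots$ in order, and let $Q_m$ project onto the orthogonal complement of the first $N-m$ of them. Time thus runs from $m=N$ downward. Put $\Xi=\max_{1\le m\le N}v(Q_m)$. Such residual projectors are well understood for sub-Gaussian samples [12]. The next lemma needs only the fourth-moment constant $\eta$.

**Lemma S3.** $\mathbb E\,v(Q_m)\le(1-m/N)\eta$ *and* $\mathbb E\,\Xi\le\eta(1+\ln N)$.

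*Proof.* Condition on the past, and write $Q=Q_m$ and $q(x)=\langle x|Q|x\rangle$. If $\psi$ is the next sample, then $Q_{m-1}=Q-|u\rangle\langle u|$ with $u=Q\psi/\sqrt{q(\psi)}$. Expanding the square,

$$\mathbb E_\psi\Phi(Q_{m-1})\le\Phi(Q)-2\,\mathbb E_{x,\psi}\Big[\frac{q(x)}{q(\psi)}|\langle x|Q|\psi\rangle|^2\Big]+\frac\eta N .$$

The states $x$ and $\psi$ are independent and have the same law. We may therefore replace the ratio by $\frac12\big(\frac{q(x)}{q(\psi)}+\frac{q(\psi)}{q(x)}\big)\ge1$. The middle expectation is then at least $\mathbb E|\langle x|Q|\psi\rangle|^2=m/N^2$. Subtracting $(m-1)^2/N^2$ from both sides gives

$$\mathbb E_\psi v(Q_{m-1})\le v(Q_m)+\eta/N.$$

Since $v(Q_N)=0$, the first claim follows.

The same inequality shows that $v(Q_m)+m\eta/N$ is a nonnegative supermartingale with initial value $\eta$. The maximal inequality gives $\Pr(\Xi\ge y)\le\eta/y$. Integrate $\min\{1,\eta/y\}$ over $0<y\le1$ and use $\eta\ge1/N$. ∎

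Lemmas S2 and S3 give, for every properly trained learner,

$$0\le R_0(t)-\mathbb E_{M,\mathcal S}[R_M(P_{\mathcal S})]\le2\,\mathbb E\,v(Q_{N-t})\le2\tau\eta. \tag{S5}$$

## SII. No-free-lunch theory for 1D tensor networks

Now $x$ is the random MPS, with $d,D\ge2$ fixed.

### A. The Ising representation and normalization

We use the known second-moment formula [3,4,11]

$$\mathbb E\big(|\tilde x\rangle\langle\tilde x|\big)^{\otimes2}=\sum_{\sigma\subseteq[n]}J(\sigma)\,\mathrm{SWAP}_\sigma . \tag{S6}$$

Here $\mathrm{SWAP}_\sigma$ exchanges the two copies on $\sigma$, and $J(\sigma)$ is a product over the $n$ bonds of the ring. A bond with exactly one end in $\sigma$ contributes $T_{\ne}$, and any other bond contributes $T_=$, where

$$T_==\frac{D^2d-1}{D^2d^3-d}\;>\;T_{\ne}=\frac{Dd-D}{D^2d^3-d}\;>\;0 .$$

In particular $J(\sigma)=J(\sigma^c)$. The $2\times2$ transfer matrix $T$ with these entries has eigenvalues $A/d$ and $B/d$. The matrix $\operatorname{diag}(d^2,d)\,T$ has eigenvalues $1$ and $dAB$. Consequently,

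$$N^2\sum_\sigma J(\sigma)\le2(dA)^n,\qquad Z:=\mathbb E\|\tilde x\|^4=N^2\sum_\sigma J(\sigma)d^{-|\sigma|}=1+(dAB)^n. \tag{S7}$$

The first Haar moment gives $\mathbb E|\tilde x\rangle\langle\tilde x|=I/N$. We also have $d^2AB\le1$ and

$$dA\le\frac{3d}{2d+1}\le d^{0.27}. \tag{S8}$$

The last inequality is checked directly for $d=2,3,4$, and follows from $5^{0.27}>3/2$ for $d\ge5$.

**Lemma S4.** *For every unit vector $u$,*

$$\Gamma(u)\le4\tilde\Gamma(u),\qquad\text{where}\quad\tilde\Gamma(u):=N^2\,\mathbb E|\langle u|\tilde x\rangle|^4=N^2\sum_\sigma J(\sigma)\operatorname{tr}\rho_\sigma^2 .$$

*In particular $\eta\le8A^n\le8N^{-0.73}$.*

*Proof.* Write $|\langle u|x\rangle|^2=|\langle u|\tilde x\rangle|^2+(1-\|\tilde x\|^2)|\langle u|x\rangle|^2$. Product unitaries preserve both the law and the norm of $\tilde x$, so

$$\mathbb E\big[(1-\|\tilde x\|^2)^2|\langle u|x\rangle|^4\big]\le\mathbb E\big[(1-\|\tilde x\|^2)^2|\langle u|x\rangle|^2\big]=\frac{(dAB)^n}{N}\le\frac1{N^2}.$$

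Minkowski's inequality gives $\Gamma^{1/2}\le\tilde\Gamma^{1/2}+1$, and $\tilde\Gamma\ge1$ by Jensen's inequality. The bound on $\eta$ follows from Eqs. (S7) and (S8). ∎

We write $\pi(\sigma)=N^2J(\sigma)d^{-|\sigma|}/Z$ for the probability distribution defined by Eq. (S7).

*Remark.* Equation (S6) gives $\mathbb E|\langle\tilde x|W|\tilde x\rangle|^2=Z\,\pi(\sigma\supseteq\operatorname{supp}W)$. Among $W\ne I$ this is largest for single-site operators, where diagonalizing the transfer matrix gives the limit $w_1=1/(D^2d+1)$. Normalization does not change the limit, by Eq. (S7). For qubits, the comparison constant of Ref. [10] thus tends to $1-w_1$. Also, if $Q$ fixes the state of one qudit, then $v(Q)\to w_1\tau(1-\tau)>0$. By Eq. (S4), such a training subspace lowers the risk by a constant.

### B. From entanglement to fourth moments

**Lemma S5.** *For every $\delta>0$ there are integers $h,n_0\ge1$, depending only on $\delta,d,D$, with the following property. Let $n\ge n_0$, and let $s$ be an integer with $0.288n\le s\le n/2$. If a unit vector $u$ satisfies $\operatorname{tr}\rho_\sigma^2\le\xi$ whenever $s\le|\sigma|\le n-s$, then*

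$$\Gamma(u)\le16(nd^2)^h+\delta\,d^s\xi .$$

*Proof.* Put $G=d^s\xi$. Since $g_u$ is increasing, $g_u(\sigma)\le G$ for all $|\sigma|\le s$.

In the sum for $\tilde\Gamma(u)$, the sets with $s\le|\sigma|\le n-s$ contribute at most $2N^{0.27}\xi\le2N^{-0.018}G$. The sets with $|\sigma|>n-s$ contribute as much as their complements. Since $Z\le2$,

$$\tilde\Gamma(u)\le2N^{-0.018}G+4\,\mathbb E_{\sigma\sim\pi}\big[g_u(\sigma)\mathbf 1_{|\sigma|<s}\big]. \tag{S9}$$

Define $p\in(0,1)$ by $1+p(d-1)=d^{0.01}$. Form $\sigma'\supseteq\sigma$ by adding each other site independently with probability $p$. Then $\mathbb E\,d^{|\sigma'|}\le N^{0.01}\,\mathbb E\,d^{|\sigma|}\le2N^{0.28}$, and Markov's inequality gives

$$\Pr(|\sigma'|>s)\le2N^{-0.008}.$$

Given $\sigma'$, the law of $\sigma$ is proportional to $\pi(\sigma)p^{-|\sigma|}$ on the subsets of $\sigma'$. Changing the membership of one site changes only two bond factors. So, given $\sigma'$ and the membership of all other sites, the odds that a site belongs to $\sigma$ are at most $(T_=/T_{\ne})^2/p$. Its conditional probability is thus at most a constant $\theta=\theta(d,D)<1$. By the chain rule, $\Pr(X\subseteq\sigma\mid\sigma')\le\theta^{|X|}$ for every $X\subseteq\sigma'$.

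At most $(nd^2)^h$ Weyl operators have $|W|\le h$. Equation (S1) therefore yields

$$\mathbb E[g_u(\sigma)\mid\sigma']\le\sum_{\operatorname{supp}W\subseteq\sigma'}\theta^{|W|}|\langle u|W|u\rangle|^2\le(nd^2)^h+\theta^hg_u(\sigma').$$

Use this when $|\sigma'|\le s$. Otherwise use $g_u(\sigma)\mathbf 1_{|\sigma|<s}\le G$. With Eq. (S9) and Lemma S4 we obtain

$$\Gamma(u)\le16(nd^2)^h+\big(16\theta^h+32N^{-0.008}+8N^{-0.018}\big)G .$$

Choose $h$, and then $n_0$, so that the coefficient of $G$ is at most $\delta$. ∎

### C. Delocalization of the unlearned subspace

Take $h$ from Lemma S5 with $\delta=1/(46080\,d)$, and set

$$K=32(nd^2)^h,\qquad m_*=\lceil N^{0.68}\rceil,\qquad\gamma_m=\gamma(Q_m).$$

The subspaces are nested, so $\gamma_m$ can only decrease as $m$ decreases.

**Theorem S1.** *For all sufficiently large $n$, $\;\mathbb E\,\gamma_{m_*}\le3K$.*

The proof excludes structured vectors from a random subspace by a net argument. That idea is familiar from Haar-random subspaces [13] and from kernels of matrices with independent entries [14]. In our setting the required concentration is not available at the outset, and we obtain it by induction along the training process.

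*Proof.* For $m_*\le m\le N$ define $b_m=K(m/N^{0.68})^{0.9}$. These numbers satisfy

$$b_m\ge K,\qquad KN^{0.288}\le\frac{Nb_m}{m}\le KN^{0.32},\qquad\sum_{j=m+1}^N\frac{b_j}{j^2}\le\frac{10\,b_m}{m}. \tag{S10}$$

Call an index $j\in[m_*,N]$ *regular* if

$$\gamma_j\le b_j\qquad\text{and}\qquad b_j\,(N/j)^2\,v(Q_j)\le(\ln N)^{-2}. \tag{S11}$$

Regularity of $j$ is determined by $Q_j$. Let $\mathcal E_m$ be the event that every $j$ with $m<j\le N$ is regular.

*Step 1: one fixed vector.* We claim that for each fixed unit vector $z$ and each $m_*\le m<N$,

$$\Pr\big(\mathcal E_m\text{ and }\langle z|Q_m|z\rangle>16m/N\big)\le e^{-m/(20b_m)}. \tag{S12}$$

Let $z_j=Q_jz/\|Q_jz\|$. If $Q_jz=0$, let $z_j$ be any unit vector in the range of $Q_j$, chosen from the past. For the sample $\psi$ that takes $Q_j$ to $Q_{j-1}$, put

$$f=N|\langle z_j|\psi\rangle|^2,\qquad r=\frac Nj\langle\psi|Q_j|\psi\rangle .$$

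The rank-one update gives

$$\langle z|Q_{j-1}|z\rangle=\langle z|Q_j|z\rangle\Big(1-\frac f{jr}\Big).$$

Set $Y_j=f\min\{1,1/r\}/j$ if $j$ is regular, and $Y_j=1/j$ otherwise. On $\mathcal E_m$ we then have $\langle z|Q_m|z\rangle\le\exp(-\sum_{j>m}Y_j)$.

Conditionally on the past, $\mathbb Ef=1$, $\mathbb Ef^2\le\gamma_j$ and $\mathbb E(r-1)^2=(N/j)^2v(Q_j)$. Also $\min\{1,1/r\}\ge1-|r-1|$. For regular $j$, the Cauchy–Schwarz inequality and Eq. (S11) give the conditional bounds

$$\mathbb EY_j\ge\frac{1-1/\ln N}{j},\qquad\mathbb EY_j^2\le\frac{b_j}{j^2}.$$

They hold trivially for the other $j$.

We now use the standard lower-tail argument for nonnegative variables [15]. For $Y,\lambda\ge0$ one has $\mathbb Ee^{-\lambda Y}\le\exp(-\lambda\mathbb EY+\lambda^2\mathbb EY^2/2)$. Iterating this conditionally and using Eq. (S10),

$$\mathbb E\exp\Big(-\lambda\sum_{j>m}Y_j\Big)\le\exp\Big(-\lambda\ell+\frac{5\lambda^2b_m}{m}\Big),$$

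where

$$\ell=\Big(1-\frac1{\ln N}\Big)\sum_{j=m+1}^N\frac1j\ge\ln\frac N{2m}-1 .$$

Take $\lambda=m/(10b_m)$. By Markov's inequality, $\sum_{j>m}Y_j\ge\ell-1$ except with probability $e^{-m/(20b_m)}$. Since $e^{1-\ell}\le2e^2m/N<16m/N$, Eq. (S12) follows.

*Step 2: all product vectors across large cuts.* Let $s=s(m)$ be the least integer with $d^s\ge360Nb_m/m$. By Eq. (S10), $0.288n\le s\le n/2$ for large $n$.

Consider a cut $\sigma$ with $s\le|\sigma|\le n-s$. Both sides have dimension at most $N/d^s$. The unit sphere of $\mathbb C^a$ has a $1/4$-net with at most $9^{2a}$ points. Fix such a net on each side. The number of product vectors formed from the two nets is at most

$$9^{4N/d^s}\le e^{9N/d^s}\le e^{m/(40b_m)}.$$

Apply Eq. (S12) to all these vectors, all these cuts and all $m$. Since $m/b_m\ge N^{0.68}/K$, the total failure probability is at most

$$N2^n\exp\big(-N^{0.68}/(40K)\big)\le1/N$$

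for large $n$. Let $\mathcal G$ be the event that none of these failures occurs.

Replacing two unit vectors $y,y'$ by nearest net points changes $\|Q_m(y\otimes y')\|$ by at most half of its supremum. The supremum is therefore at most twice the maximum over the nets. On $\mathcal G\cap\mathcal E_m$, every unit product vector across any of these cuts satisfies $\|Q_m(y\otimes y')\|^2\le64m/N$.

*Step 3: the improved fourth moment.* Work on $\mathcal G\cap\mathcal E_m$, and let $u$ be a unit vector in the range of $Q_m$. For $s\le|\sigma|\le n-s$, the Schmidt decomposition gives

$$\operatorname{tr}\rho_\sigma^2\le\|\rho_\sigma\|=\max_{y,y'}|\langle y\otimes y'|u\rangle|^2\le\xi:=64m/N .$$

By the minimality of $s$, $d^s\xi\le23040\,d\,b_m$. Lemma S5 now gives $\Gamma(u)\le K/2+b_m/2\le b_m$. Hence

$$\gamma_m\le b_m\quad\text{on }\mathcal G\cap\mathcal E_m. \tag{S13}$$

This also holds for $m=N$, because $\gamma_N\le8N^{0.27}\le b_N$ by Lemma S4.

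*Step 4: the first irregular index.* Work on $\mathcal G$. If all indices are regular, then $\gamma_{m_*}\le b_{m_*}\le2K$. Otherwise let $j$ be the largest irregular index. Equation (S13) gives $\gamma_j\le b_j$, so it is the second condition in Eq. (S11) that fails. By Eq. (S10),

$$\gamma_{m_*}\le b_j<\Big(\frac{Nb_j}{j}\Big)^2(\ln N)^2\,v(Q_j)\le K^2N^{0.64}(\ln N)^2\,\Xi .$$

Outside $\mathcal G$ we use $\gamma_{m_*}\le N$. Lemmas S3 and S4 then give

$$\mathbb E\,\gamma_{m_*}\le2K+1+8K^2N^{-0.09}(\ln N)^2(1+\ln N).$$

Since $K$ is polynomial in $n$, this is at most $3K$ for large $n$. ∎

### D. Proof of Theorem 1

Equation (S5) and Lemma S4 give the upper bound in Eq. (3) and the error bound $16A^n$. It remains to show that $2\,\mathbb E\,v(Q_m)\le n^C(m/N)^2$ for $m=N-t$.

Let $n$ be large. If $m\le m_*$, then Eq. (S2) and Theorem S1 give

$$\mathbb E\,v(Q_m)\le(m/N)^2\,\mathbb E\,\gamma_{m_*}\le3K(m/N)^2.$$

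If $m>m_*$, then Lemmas S3 and S4 give

$$\mathbb E\,v(Q_m)\le8N^{-0.73}\le8(m/N)^2.$$

For the finitely many remaining $n\ge2$, use $\gamma_m\le N$ in Eq. (S2) and enlarge $C$. ∎

## SIII. No-free-lunch theory for 2D and general tensor networks

Part (a) of Theorem 2 is Eq. (S5) combined with Lemma S1(c). We now prove part (b).

### A. Truncation to small supports

We truncate the Weyl expansion at low weight, a standard device for locally scrambled inputs [16]. Put $\varepsilon=N^{-1/80}$ and $\mathcal W=\{W:|W|\le n/40\}$. Since $\beta\le d^{-1/2}$, Lemma S1(b) gives $w(W)\le\varepsilon$ for $W\notin\mathcal W$. With $\zeta=1/(64d^2)\ge d^{-8}$,

$$|\mathcal W|\le\zeta^{-n/40}(1+d^2\zeta)^n\le N^{1/5}(65/64)^n\le N^{9/40}. \tag{S14}$$

By Lemma S2 and $\eta\le\varepsilon$, it suffices to show that

$$\mathbb E\,\Phi(\Pi V)\le\tau^2+4\varepsilon(1-\tau), \tag{S15}$$

however the unitary $V$ depends on the data. Indeed, the average risk is then at least $1-\tau^2-5\varepsilon(1-\tau)\ge(1-5\varepsilon)(1-\tau^2)$.

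### B. Large training sets

Suppose $\tau\ge2/3$. We have $|(W,Q)|\le1-\tau$ and $\sum_W|(W,Q)|^2=1-\tau$. Hence

$$v(Q)\le|\mathcal W|(1-\tau)^2+\varepsilon(1-\tau).$$

Combine this with Lemma S3, and bound the minimum of two numbers by their geometric mean. Since $\eta|\mathcal W|\le\varepsilon^2$,

$$\mathbb E\,v(Q)\le\min\{\eta,|\mathcal W|(1-\tau)^2\}+\varepsilon(1-\tau)\le2\varepsilon(1-\tau).$$

Write $\Pi V=\alpha\Pi+H$ with $(\Pi,H)=0$. Since $H=\Pi H$, also $(I,H)=0$. From $\|\Pi V\|_2^2=\tau$ we get $|\alpha|\le1$ and $\|H\|_2^2=\tau(1-|\alpha|^2)$. Using $v(\Pi)=v(Q)$ and $v(H)\le\|H\|_2^2/3$,

$$\Phi(\Pi V)=|\alpha|^2\tau^2+v(\alpha\Pi+H)\le|\alpha|^2\tau^2+2v(Q)+\tfrac23\tau(1-|\alpha|^2)\le\tau^2+2v(Q).$$

Taking expectations proves Eq. (S15) in this case.

### C. Small training sets

Suppose $\tau<2/3$. We use the Efron–Stein inequality in the following form [15, Theorem 3.1]. If $F$ and $F_j$ are square-integrable functions of independent variables, and $F_j$ does not depend on the $j$th variable, then $\operatorname{Var}F\le\sum_j\mathbb E|F-F_j|^2$. It extends to complex functions by taking real and imaginary parts.

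Take $F=\operatorname{tr}(\Pi W)$ with $W\ne I$. Its mean is zero, because the law of $\Pi$ is invariant under product unitaries. Let $F_j$ be the same quantity with $\psi_j$ deleted. Deleting a sample changes $\Pi$ by a rank-one projector, so $|F-F_j|\le1$. Thus $\mathbb E|\operatorname{tr}(\Pi W)|^2\le t$.

The Gram matrix of the operators $\Pi W$, $W\in\mathcal W$, has entries $\operatorname{tr}(\Pi W'W^\dagger)/N$. Write it as $\tau I+\Delta$, where $\Delta$ has zero diagonal. For $W\ne W'$, the product $W'W^\dagger$ is a nonidentity Weyl operator up to a phase. Each entry of $\Delta$ therefore has mean square modulus at most $1/N$. Bounding the operator norm by the Frobenius norm and using Eq. (S14),

$$\mathbb E\|\Delta\|\le|\mathcal W|N^{-1/2}\le\varepsilon .$$

Finally, $(W,\Pi V)=(\Pi W,\Pi V)$ and $\|\Pi V\|_2^2=\tau$. So, simultaneously for all unitaries $V$,

$$\Phi(\Pi V)\le\sum_{W\in\mathcal W}|(\Pi W,\Pi V)|^2+\varepsilon\tau\le(\tau+\|\Delta\|)\tau+\varepsilon\tau .$$

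The expectation of the right side is at most $\tau^2+2\varepsilon\tau\le\tau^2+4\varepsilon(1-\tau)$. This proves Eq. (S15) and completes the proof of Theorem 2. ∎
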